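\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Cr}{\mathsf{C}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dg}{\dagger}

\title{The Entropy Left by Partial-Weight Pauli Measurements:\\
Sharp Thresholds for the Marginals of Typical Many-Qubit Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

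\begin{abstract}
The $k$-body marginals of an $n$-qubit state amount to its $m$ Pauli expectations of weight at most $k$. We determine how much these exact data leave open about a Haar-random pure state, in the limit $n\to\infty$, $m/2^{n}\to\beta_0$. The largest entropy of a state with the same marginals, divided by $n$, converges in probability to $1$ for $\beta_0\le4$, to $(6-\beta_0)/2$ for $4\le\beta_0\le6$, and to $0$ for $\beta_0\ge6$. For $\beta_0>6$ the state is, with high probability, uniquely determined among all states. Among pure states, almost every state is already determined for $\beta_0>2$. This gives the exact smallest weight for both kinds of uniqueness for all $n$ outside a set of density zero. The two weights differ for about $43\%$ of all $n$. The measurement is deterministic, and no restricted isometry is used.
\end{abstract}

\section{Introduction}

Let $d=2^{n}$, and let $\A$ send a Hermitian $d\times d$ matrix to its Pauli expectations of weight $1,\dots,k$. There are
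\[
m=\sum_{j=1}^{k}\binom nj3^{j}=\beta d
\]
of them. Given the data $y=\A(u_\star u_\star^{\dg})$ of a pure state, the states that explain them form the convex set
\begin{equation}\label{eq:feas}
\mathcal F(u_\star)=\{M\succeq0:\ \Tr M=1,\ \A(M)=y\}.
\end{equation}
Convex tomography needs this set to be a point. Rank-one factored gradient descent searches over pure states only, so its global minimizer is correct as soon as the set contains no second pure state.

Kajisa \cite{kajisa} motivates the factored method for partial-weight measurements by this difference. He notes that GHZ-type states destroy the restricted isometry property. He also remarks that for $k=n/2$ the data give uniqueness among pure states but not among all states. We ask when such a difference really occurs for a typical state, and how large \eqref{eq:feas} then is. Following Linden, Popescu and Wootters \cite{lpw}, we measure its size by the largest entropy of its members.

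\begin{theorem}[Main theorem, informal]
Let $u_\star$ be Haar-random, and let $n\to\infty$ with $\beta\to\beta_0$. The following hold with probability tending to one. If $\beta_0>2$, no other pure state has the same $k$-body marginals. If $\beta_0<4$, a state of entropy $n-O(1)$ bits has the same marginals. If $4\le\beta_0\le6$, the largest such entropy is $\frac{6-\beta_0}{2}\,n+o(n)$. If $\beta_0>6$, no other state at all has the same marginals.
\end{theorem}

Thus the purity constraint saves exactly a factor of three in the number of observables. For $2<\beta_0<4$, the same data single out one pure state and are also reproduced by a state within $O(1)$ bits of maximal mixedness. All the transitions occur at $k\approx0.189n$. In particular, at $k=n/2$ and large $n$, the set \eqref{eq:feas} is a point for a typical truth.

Two features make the problem hard. First, the only randomness is that of the state, which has fewer real parameters than there are observables. Second, $\A$ does not behave like a Gaussian map. The back-projection $\A^{*}\A(uu^{\dg})$ contains, besides $uu^{\dg}$, copies $Puu^{\dg}P$ of comparable strength for all Pauli strings $P$ of small weight. It also contains such copies of the spin-flipped state. We call these copies \emph{echoes}. They can create outlying eigenvalues, and we have to show that they do not move the thresholds.

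\begin{remark}[Related work: states and their marginals]
Linden and Wootters \cite{lw} showed by counting parameters that a fraction $0.189$ of the qubits is necessary, and asked for the exact fraction. For generic states, weight $\lceil n/2\rceil+1$ suffices among all states \cite{jl}, and for even $n$ weight $n/2$ suffices among pure states \cite{zsz}. Section~3 of \cite{jl} also argues that weight $\lfloor n/2\rfloor$ cannot suffice among all states. That argument compares numbers of real unknowns and equations, which does not force a second positive semidefinite solution. Our theorem shows that its conclusion fails for typical states of many qubits. Special states that separate the two kinds of uniqueness appear in \cite{xin}, and numerical evidence for four to six qubits in \cite{hg}.
\end{remark}

\begin{remark}[Related work: compressed sensing and random matrices]
Gross et al.\ \cite{gross} recover pure states from $d\,\mathrm{polylog}\,d$ randomly sampled Pauli observables. The constant $6$ is the one familiar from Gaussian measurement maps \cite{almt}. Both theories draw their randomness from the measurement. We use several known ideas: norm bounds through Fock space \cite{fock} and through flattenings \cite{chaos}, tree expansions as in message passing \cite{blm}, the least-squares dual certificate \cite{cr}, and identifiability through tangent spaces \cite{co}. The main new tools are Lemmas~\ref{lem:cov}, \ref{lem:net}, \ref{lem:spec} and~\ref{lem:tail}.
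\end{remark}

\section{Preliminaries}

\subsection{Pauli measurements and uniqueness}

Index the Hermitian Pauli strings $P_a$ by labels $a\in\mathbb F_2^{2n}$, so that $P_aP_b$ is a phase times $P_{a+b}$. Write $|a|$ for the weight, and define signs by $P_aP_b=\omega(a,b)P_bP_a$ and $P_a^{\top}=\varsigma(a)P_a$. For any set $S$ of $m=\beta d$ nonzero labels put
\[
\A(M)=(\Tr P_pM)_{p\in S},\qquad H(\lambda)=\sum_{p\in S}\lambda_pP_p .
\]
The $k$-body marginals correspond to $S_{n,k}=\{p:1\le|p|\le k\}$.

\begin{definition}
A pure state $u$ is \emph{determined among pure states} if $uu^{\dg}$ is the only rank-one member of $\mathcal F(u)$. It is \emph{determined among all states} if $uu^\dg$ is the only member. Its \emph{residual entropy} is $\Ent(u)=\max\{-\Tr M\log_2M:M\in\mathcal F(u)\}$.
\end{definition}

\subsection{Admissible measurement sets}

The sign functions $(a,+):p\mapsto\omega(a,p)$ and $(a,-):p\mapsto\varsigma(p)\omega(a,p)$ form a group under multiplication, with unit $1=(0,+)$. For such a function $\chi$ and a label $b$ put
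\[
\theta_\chi=\frac1m\sum_{p\in S}\chi(p),\qquad \rho_b=\frac{|S\cap(S+b)|}{m}.
\]
The numbers $\theta_\chi$ are the strengths of the echoes.

\begin{definition}\label{def:adm}
Let $s=\lceil\log^{2}n\rceil$. A sequence of sets $S$, with $n\to\infty$, is \emph{admissible} if for some constants $\gamma\in(0,1)$ and $C$,
\[
\text{(i)}\ \ |\theta_\chi|\le1-\gamma\quad(\chi\ne1),\qquad
\text{(ii)}\ \ \Bigl(\sum_\chi|\theta_\chi|^{s}\Bigr)^{1/s}+\Bigl(\sum_b\rho_b^{s}\Bigr)^{1/s}\le n^{C}.
\]
\end{definition}

\begin{lemma}\label{lem:ball}
The sets $S_{n,k}$ with $n/6\le k\le n/2$ are admissible.
\end{lemma}

\section{Main result and sketch of its proof}

``With high probability'' means with probability tending to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$. Put
\[
\mathsf e(\beta)=\min\bigl\{1,\ \max\{0,\ (6-\beta)/2\}\bigr\}.
\]

\begin{theorem}[Threshold theorem]\label{thm:main}
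Let $S$ be admissible, let $\beta\to\beta_0\in(0,\infty)$, and let $u_\star$ be Haar-random.
\begin{enumerate}
\item[(a)] If $\beta_0>2$, then for large $n$ almost every pure state is determined among pure states. Moreover, with high probability,
\[
c\nm v\le\nm{\A(u_\star v^{\dg}+vu_\star^{\dg})}\le C\nm v\qquad\text{for all }v\perp u_\star .
\]
If $\beta_0<2$, then for large $n$ almost no pure state is determined among pure states.
\item[(b)] If $\beta_0<4$, then with high probability $\mathcal F(u_\star)$ contains a state whose eigenvalues all lie in $[c/d,C/d]$.
\item[(c)] $\Ent(u_\star)/n\to\mathsf e(\beta_0)$ in probability.
\item[(d)] If $\beta_0>6$, then with high probability there is a real $\lambda$ with $\nm\lambda\le C$ such that $u_\star$ is the top eigenvector of $H(\lambda)$, with spectral gap at least $c$. Hence $u_\star$ is determined among all states, and $1-u_\star^{\dg}Mu_\star\le C\nm{\A(M)-y}$ for every state $M$.
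\end{enumerate}
\end{theorem}

Let $\alpha_\star=0.189\ldots$ be the root in $(0,1/2)$ of $h_2(\alpha)+\alpha\log_23=1$, where $h_2$ is the binary entropy. Put $B=3(1-\alpha_\star)/\alpha_\star$ and $k_x(n)=\min\{k:|S_{n,k}|>x2^{n}\}$.

\begin{corollary}[Marginals]\label{cor:marg}
For the $k$-body marginals, with any sequence $k=k(n)$, we have $\Ent(u_\star)/n-\mathsf e(\beta)\to0$ in probability. For all $n$ outside a set of natural density zero:
\begin{itemize}
\item the smallest $k$ at which almost every pure state is determined among pure states is $k_2(n)$;
\item the smallest $k$ at which $u_\star$ is determined among all states with probability at least $1/2$ is $k_6(n)$.
\end{itemize}
The set of $n$ with $k_2(n)<k_6(n)$ has density $\log3/\log B\approx0.43$.
\end{corollary}

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}

Appendix~\ref{app} contains the full proof, in five steps. We write $u_\star=g/\nm g$ with $g$ Gaussian.

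\emph{Step 1: trees.} Applying $\A$ and $H$ repeatedly to $g$ produces polynomials indexed by trees. Multiplication by such a polynomial is an operator on Fock space. For normalized $\lambda$ of this kind, $H(\lambda)$ is approximately an isometry, plus its adjoint, plus explicit echo terms. The isometry gives a semicircular bulk on $[-2,2]$.

\emph{Step 2: pure states.} The derivative of the measurement map splits into a creation part of size $\sqrt\beta$ and an annihilation part of size $\sqrt2$. For $\beta>2$ the first dominates, so the derivative is injective up to the phase. A strengthening of this estimate excludes distant solutions.

\emph{Step 3: mixed states.} A state with nearly flat spectrum can reproduce tree data of any norm below $2$. Since $\nm y\approx\sqrt\beta$, this gives the threshold $4$. Putting weight $f$ on a suitably tilted pure state extends the range to $\beta<4+2f$.

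\emph{Step 4: the matching bound.} At $\beta=4+2f$ the same tilted state yields a Hamiltonian that forces weight $f$ onto a subspace of dimension $2^{o(n)}$. The echoes never exceed its main outlying eigenvalue.

\emph{Step 5: an exact certificate.} The least-squares Hamiltonian with eigenvector $g$ has eigenvalue $\sqrt{\beta-2}$ there, which leaves the bulk at $\beta=6$. It is given by an infinite series. We bound the tail of the series by raising the Schatten exponent in small steps.

\section{Discussion}

For typical states of many qubits, the purity constraint decides identifiability in the window $2<\beta<6$. By part (a), the truth is then the only global minimizer of the factored least-squares loss, up to a phase, and the Hessian there has bounded condition number. We do not prove that an efficient algorithm finds this minimizer from a distant starting point. The results are asymptotic and do not cover special states such as the GHZ family. We also leave open uniqueness among pure states at $\beta_0=2$, and among all states at $\beta_0=6$.

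\appendix
\section{Proof of the threshold theorem}\label{app}

\subsection{Preliminaries}

Let $g\in\C^{d}$ be complex Gaussian with $\E gg^{\dg}=I/d$. Then $u_\star=g/\nm g$ is Haar-random, and $\nm g\to1$ in probability. A quantity is \emph{tame} if it is at most $\exp((\log n)^{O(1)})$, and \emph{negligible} if it is $O(e^{-c\sqrt n})$.

Put $\delta=e^{-\sqrt n}$. By Definition~\ref{def:adm}(ii), at most $R=e^{o(n)}$ of the numbers $|\theta_\chi|$ and $\rho_b$ exceed $\delta$. So a factor $R^{O(1)}$ is harmless next to a negative power of $d$. The number of $\chi$ with $|\theta_\chi|>1/n$ is tame.

Let $\Phi_a=d^{-1/2}\sum_i\mathbf e_i\otimes P_a\mathbf e_i$ be the Bell basis. Testing on $\Phi_a$ and on $X=P_q$, respectively, gives
\begin{equation}\label{eq:bell}
\begin{aligned}
\frac1m\sum_{p\in S}\chi(p)P_p^{\top}\otimes P_p&=\sum_a\theta_{\chi\cdot(a,+)}\Phi_a\Phi_a^{\dg},\\
\sum_{p\in S}\chi(p)\Tr(P_pX)P_p&=\beta\sum_a\theta_{\chi\cdot(a,+)}P_aXP_a .
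\end{aligned}
\end{equation}
The matrix $\Omega=(\omega(p,q))_{p,q\in S}$ satisfies $\Tr\Omega^{4}=m^{3}\sum_b\rho_b\theta_{(b,+)}^{2}\le m^{3}(m\delta^{2}+R)$, because $\sum_b\rho_b=m$. Hence
\begin{equation}\label{eq:omega}
\nm\Omega/d\ \text{ is negligible.}
\end{equation}

\paragraph{Fock space.}
Identify $L^{2}(g)$ with the bosonic Fock space with annihilation operators $\mathsf a_i,\mathsf b_i$. Multiplication by $\sqrt d\,g_i$ is $\mathsf a_i^{\dg}+\mathsf b_i$, and multiplication by $\sqrt d\,\bar g_i$ is $\mathsf b_i^{\dg}+\mathsf a_i$. The polynomials of degree at most $N$ are the vectors with at most $N$ particles.

A Wick polynomial has a coefficient tensor, its \emph{kernel}, with one \emph{particle leg} for each factor $\sqrt d\,g$ or $\sqrt d\,\bar g$. Multiplication by it is a sum of normally ordered terms, one for each colouring of the particle legs as \emph{out} (created) or \emph{in} (annihilated). A colouring turns the kernel into a matrix $F$. If there are $D$ particle legs, the term has norm at most $(N+D)^{D/2}\nm F$ on vectors with at most $N$ particles.

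In all Fock space computations the degrees are $(\log n)^{O(1)}$ and $N\le n^{K}$, with $K$ an arbitrary constant. The factor $(N+D)^{D/2}$ and the number of terms in a Wick expansion are then tame. Operator norms and inequalities always refer to this range of $N$. We write $\approx$ for equality up to an error of negligible norm. For vector-valued functions the norm is that of $L^{2}$. For $d\times d$ matrix functions regarded as vectors it is $(\E\Tr Y^{\dg}Y/d)^{1/2}$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $Y(g)$ be a Hermitian matrix polynomial of size $e^{O(n)}$ and degree $(\log n)^{O(1)}$. Suppose that $y_1-o(1)\le Y\le y_2+o(1)$ as an operator on Fock space, with constants $y_1,y_2$. Then for $q\le n^{O(1)}$,
\[
\bigl(\E\nm{Y-\tfrac{y_1+y_2}2}^{q}\bigr)^{1/q}\le\tfrac{y_2-y_1}2+o(1).
\]
In particular the two inequalities hold for the matrix $Y(g)$ with high probability.
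\end{lemma}

\begin{proof}
Centre $Y$, and enlarge $q$ so that it is even and at least $n^{2}$. Then $\E\Tr Y^{q}=\sum_i\nm{Y^{q/2}(1\otimes\mathbf e_i)}^{2}$, and all vectors that occur have $n^{O(1)}$ particles. The $q$-th root of the size tends to $1$. Markov's inequality gives the last claim.
\end{proof}

\begin{lemma}[Covariance]\label{lem:cov}
Let $\lambda:\C^{d}\to\C^{S\cup\{0\}}$ be a polynomial in $g,\bar g$ of degree $(\log n)^{O(1)}$ that is \emph{covariant}: $\lambda_p(P_ag)=\omega(a,p)\lambda_p(g)$. If $\lambda\approx0$ in $L^{2}$, then $H(\lambda)\approx0$ as an operator.
\end{lemma}

\begin{proof}
Let $\kappa=(\kappa_p)$ be the symmetric kernel of one Wick component, so that $\nm\kappa_F\le\nm\lambda_{L^2}$. Fix a colouring with $r$ particle legs in, and put $F=\sum_p\kappa_p\otimes P_p$. By covariance, $F^{\dg}F$ commutes with every $P_a^{\otimes(r+1)}$.

If $r+1$ is odd, these operators generate a copy of the $d\times d$ matrix algebra. Every eigenvalue of $F^\dg F$ then has multiplicity at least $d$, so $\nm F^{2}\le\nm F_F^{2}/d=\nm\kappa_F^{2}$.

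If $r+1$ is even, they commute, and a top right singular vector of $F$ can be chosen to be a joint eigenvector. Its reduced state on the last factor is $I/d$. Let $\varrho'$ be the reduced state of the left singular vector. By Cauchy--Schwarz,
\[
\nm F^{2}\le\nm\kappa_F^{2}\sum_p\Tr\bigl(\varrho'P_p(I/d)P_p\bigr)=\frac{m+1}d\nm\kappa_F^{2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $p$ be uniform on $S_{n,k}$ and put $\alpha=k/n$. For $\chi=(a,+)$ put $a'=a$. For $\chi=(a,-)$ let $a'$ be $a$ plus the label of $(\sigma^{y})^{\otimes n}$; then $\chi(p)=(-1)^{|p|}\omega(a',p)$. Averaging over the letters of $p$ with its support fixed gives, in both cases,
\begin{equation}\label{eq:supp}
|\theta_\chi|\le\E\,3^{-|\operatorname{supp}a'\cap\operatorname{supp}p|}.
\end{equation}
The weight shells have sizes $N_j$ with $N_{j-1}/N_j=j/(3(n-j+1))\le1/3$. Hence $N_k\ge2m/3$ and $N_{k-1}\ge m/27$. If $a'\ne0$, a given site of its support lies in $\operatorname{supp}p$ with probability at least $1/9$, so $|\theta_\chi|\le25/27$. If $a'=0$ and $\chi\neq1$, then $\theta_\chi=\E(-1)^{|p|}$, and the same bound holds. This proves (i).

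Let $\nu$ be the product measure with one-site law $(1-\alpha,\frac\alpha3,\frac\alpha3,\frac\alpha3)$. On $S_{n,k}$ we have $\nu(p)\ge3^{-k}2^{-nh_2(\alpha)}\ge1/((n+1)m)$. So \eqref{eq:supp} gives $|\theta_\chi|\le(n+1)(1-2\alpha/3)^{|a'|}$. Similarly,
\[
\rho_b\le(n+1)\sum_p\sqrt{\nu(p)\nu(p+b)}=(n+1)\Bigl(2\sqrt{\alpha(1-\alpha)/3}+2\alpha/3\Bigr)^{|b|}.
\]
Both bases are below $0.92$, and $\sum_b0.92^{s|b|}=(1+3\cdot0.92^{s})^{n}\to1$. This proves (ii). \qed

\subsection{Proof of the main theorem}

\subsubsection*{Step 1: trees}

A \emph{network} is a tree-shaped contraction of tensors $d^{-1/2}\chi(p)(P_p)_{ij}$. Each vertex has one $S$-leg and two $\C^{d}$-legs. The sign function $\chi$ may vary from vertex to vertex, and it absorbs transposes. Colouring the free legs in or out turns a network into an operator. An internal edge is \emph{mixed} if each of its two sides has free legs of both colours.

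\begin{lemma}[Networks]\label{lem:net}
Consider a network with $N$ vertices in which both colours occur.
\begin{enumerate}
\item[(i)] Its norm is at most $C^{N}$.
\item[(ii)] Let $N=2$ and let the edge be mixed. If there are two free $S$-legs of opposite colours, the operator is negligible. Otherwise it is, up to a negligible error, a sum of at most $R$ bounded rank-one operators. Their singular vectors, read as matrices between two legs, have operator norm at most $C(\delta d)^{-1/2}$. On a pair of $\C^d$-legs they are Bell vectors.
\item[(iii)] If at least two edges are mixed, the norm is $C^{N}$ times a negligible quantity.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A single vertex has norm $1$ or $\sqrt\beta$. Otherwise cut an edge. One side contains an in-leg while the other contains an out-leg. Make the edge an output of the first side and an input of the second, and use induction.

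(ii) If the edge is an $S$-edge, use \eqref{eq:bell}. Otherwise the entries are $d^{-1}(P_pP_q)_{ij}$, up to signs depending on $p$ and $q$ separately. If $p$ is out and $q$ is in, the block $(p,q)$ is $d^{-1}(P_pP_q)^{\top}=d^{-1}\omega(p,q)P_p^{\top}P_q^{\top}$, and \eqref{eq:omega} applies. If both are in, $\mathbf e_p\otimes\mathbf e_q$ is sent to a phase times $d^{-1/2}\Phi_{p+q}$. The singular values are then $\sqrt{\beta\rho_b}$. The right singular vectors have at most one nonzero entry in each row and column, of modulus $(m\rho_b)^{-1/2}$. Keep those with $\rho_b>\delta$. If both are out, take the adjoint.

(iii) Every edge between two mixed edges is mixed, so there is a path $v_1v_2v_3$ of two mixed edges. Colour the five legs leaving this path so that the branch behind each leg contains a free leg of the same colour. We can do so with one in-leg and one out-leg at $v_1$, and likewise at $v_3$. By (i) the branches cost a factor $C^{N}$, so it suffices to bound the path.

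Taking adjoints if necessary, let the leg at $v_2$ be out. Make the edge $v_2v_3$ an output of $v_3$ and an input of $v_2$. Then (ii) applies to $v_1v_2$. In each rank-one term, the right singular vector maps the in-leg of $v_1$ to the edge $v_2v_3$ with norm at most $C(\delta d)^{-1/2}$. The vertex $v_3$, now read with two inputs, has bounded norm. The rank-one terms therefore total at most $CR(\delta d)^{-1/2}$.
\end{proof}

Define words and trees together: a \emph{word} is a finite, possibly empty, sequence of trees, and a \emph{tree} is an ordered pair of words. For $t=(v,w)$ put $\bar t=(w,v)$. With colons denoting the Wick product, define
\[
x_\emptyset=g,\qquad x_{tw}={:}H(\tau_t)x_w{:}\,,\qquad \tau_{(v,w)}=\beta^{-1/2}\bigl({:}x_w^{\dg}P_px_v{:}\bigr)_{p\in S}.
\]
Then $\overline{\tau_t}=\tau_{\bar t}$, and $\tau_t$ is covariant. Also $x_w(Ug)=Ux_w(g)$ when $U$ is a Pauli string or a phase.

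Up to powers of $\beta$, the kernels of $x_w$ and $\tau_t$ are $d^{-1/2}$ times a network (a bare edge for $x_\emptyset$). The kernels of $H(\chi\tau_t)$ and of the matrix with rows $x_w^{\dg}P_p$ are networks. The number of particle legs is odd for $x_w$ and even for $\tau_t$. By Lemma~\ref{lem:net}(i),
\begin{equation}\label{eq:flat}
\text{every two-coloured kernel of $x_w$ or $\tau_t$ has norm at most }\mathrm{tame}/\sqrt d ,
\end{equation}
where the value index counts as a leg. In particular their Frobenius norms are tame.

Let $\Vc$ be the real Hilbert space with the words as orthonormal basis, and let $\psi$ be the empty word. A symmetric Hilbert--Schmidt operator $e$ on $\Vc$ is a function $e_t=e_{vw}$ of trees $t=(v,w)$. Define
\[
L_ew=\sum_te_t\,(tw),\qquad \tau[e]=\sum_te_t\tau_t,\qquad x[\varphi]=\sum_w\varphi_wx_w .
\]
Then $L_e^{\dg}L_{e'}=\Tr(ee')I$, and $\tau[e]$ is real. We use $\tau[\cdot]$ and $x[\cdot]$ only for sums with tamely many terms and tame coefficients.

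The echoes of $x_w$ are $z_{(a,+),w}=P_ax_w$ and $z_{(a,-),w}=P_a\bar x_w$. Let $\hat z$ be the pure creation part of multiplication by $z$, and let $\Cr[\lambda]$ be that of $H(\lambda)$. Then $\hat z_{\chi,tw}=\Cr[\chi\tau_t]\hat z_{\chi,w}$, with $\bar t$ in place of $t$ when $\chi=(a,-)$.

\begin{lemma}[Tree calculus]\label{lem:tree}
\begin{enumerate}
\item[(i)] Up to errors $\mathrm{tame}/\sqrt d$, multiplication by an echo $z$ equals $\hat z$, and $\hat z^{\dg}\hat z'=\langle z,z'\rangle$. Echoes with different $\chi$ are orthogonal in $L^{2}$.
\item[(ii)] With $\Cr=\Cr[\tau[e]]$,
\[
H(\tau[e])\approx\Cr+\Cr^{\dg}+\sqrt\beta\sum_{|\theta_\chi|>\delta}\theta_\chi\sum_{v,w}e_{vw}\,\hat z_{\chi,v}\hat z_{\chi,w}^{\dg}.
\]
In particular $H(\tau[e])g\approx x[L_e\psi+\sqrt\beta\,e\psi]$.
\item[(iii)] $\Cr[\tau_t]^{\dg}\Cr[\chi\tau_{t'}]\approx\langle\tau_t,\chi\tau_{t'}\rangle\approx\theta_\chi1_{t=t'}$. Also $\Cr[\tau_t]^{\dg}\hat z_{\chi,\emptyset}\approx0$ and $\langle x_v,x_w\rangle\approx1_{v=w}$.
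\item[(iv)] $\A(x_vx_w^{\dg})\approx\sqrt\beta\,\tau_{(v,w)}+\sum_t\bigl(1_{v=tw}\,\tau_t+1_{w=tv}\,\tau_{\bar t}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every other term of the multiplication operator is bounded by \eqref{eq:flat}. So is every term of $\hat z^{\dg}\hat z'$ with an uncontracted leg. By symmetry, $\E x_vx_w^{\dg}$ is a multiple of $I$ and $\E x_vx_w^{\top}=0$. This gives the orthogonality.

(ii) Consider $H(\chi\tau_{(v,w)})$. Its root vertex has one in-leg and one out-leg. The two constant colourings of the particle legs give the creation and annihilation parts. For any other colouring the root edge is mixed. By Lemma~\ref{lem:net}(iii), the term is negligible unless one of $x_v,\bar x_w$ is entirely out and the other entirely in. By \eqref{eq:bell}, applied to $X=x_vx_w^{\dg}$ and to $X^{\top}$, these two terms sum to
\begin{equation}\label{eq:echo}
\sqrt\beta\sum_{\chi'=(a,+)}\theta_{\chi\chi'}\hat z_{\chi',v}\hat z_{\chi',w}^{\dg}
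+\sqrt\beta\sum_{\chi'=(a,-)}\theta_{\chi\chi'}\hat z_{\chi',w}\hat z_{\chi',v}^{\dg}.
\end{equation}
Dropping the coefficients of modulus at most $\delta$ changes the kernel negligibly. Take $\chi=1$ and sum against $e$.

(iii) Expand $\Cr[\mu]^{\dg}\Cr[\mu']$ by Wick's rule, where $\mu=\tau_t$ and $\mu'=\chi\tau_{t'}$. Read the kernels $\mu_p,\mu'_q$ as maps from the contracted legs to the remaining legs. A term then has kernel
\[
F=\sum_{p,q}\mu'_q\mu_p^{\dg}\otimes P_pP_q=\sum_{p,q}\omega(p,q)(\mu'_q\otimes P_q)(\mu_p\otimes P_p)^{\dg}.
\]
The complete contractions sum to $\langle\mu,\mu'\rangle$, since covariance forces $p=q$. If legs remain on both sides, \eqref{eq:flat} gives $\nm F\le\mathrm{tame}\cdot\nm\Omega/d$, which is negligible.

Suppose that legs remain only in $\mu'$; the opposite case is adjoint. Then $F$ has domain $\C^{d}$ and $F^{\dg}F$ commutes with all Pauli strings, so $\nm F=\nm F_F/\sqrt d$. Transposing the last tensor factor preserves $\nm F_F$. It turns $F$ into the product of two networks, $(\sum_q\mu'_q\otimes P_q^{\top})(\sum_p\mu_p^{\dg}\otimes P_p^{\top})$. The first has particle legs of both colours, an even number of each. It is therefore negligible, by the proof of (ii). The second is tame.

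The operator $\Cr[\tau_t]^{\dg}\hat z_{\chi,\emptyset}$ has terms with no contraction and with one. The kernel of the former is $d^{-1/2}$ times a two-coloured network. Each kernel of the latter is $d^{-1/2}$ times the composition of the root vertex with the two-coloured network of $\tau_{\bar t}$. All are negligible.

Next let $t=(v_1,w_1)$ and $t'=(v,w)$. Then $\sqrt\beta\langle\tau_t,\chi\tau_{t'}\rangle$ is the part of $\langle x_{v_1},H(\chi\tau_{t'})x_{w_1}\rangle$ in which all legs of $x_{w_1}$ are annihilated and all legs of $x_{v_1}$ are created. Only \eqref{eq:echo} contributes, and by (i) only $\chi'=1$. Hence
\[
\langle\tau_t,\chi\tau_{t'}\rangle\approx\theta_\chi\langle x_{v_1},x_v\rangle\langle x_w,x_{w_1}\rangle .
\]
We have also shown that $\langle x_{tv},x_{t'w}\rangle\approx\langle\tau_t,\tau_{t'}\rangle\langle x_v,x_w\rangle$ for all $t,t',v,w$. Induction on the number of legs finishes (iii).

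(iv) Expand $x_w^{\dg}P_px_v$ by Wick's rule. The term without contractions is $\sqrt\beta\,\tau_{(v,w)}$. The complete contractions vanish because $p\ne0$.

Suppose that some but not all legs of $x_w$ are contracted. The term is the network of $(x_w^{\dg}P_p)_p$, with $p$ out and its root edge mixed, applied to the kernel of $x_v$. Write $w=tw'$. By Lemma~\ref{lem:net}(ii) and (iii), the term is negligible unless the contracted legs are exactly those of $x_{w'}$. If legs of $x_v$ remain, Lemma~\ref{lem:net}(ii) reduces it to at most $R$ contractions of $x_{w'}$ into some $P_bx_v$. Each is at most $\mathrm{tame}/\sqrt d$ by \eqref{eq:flat}. If none remain, these terms sum to
\[
\sum_q\tau_{\bar t}(q)\,\E[x_{w'}^{\dg}P_qP_px_v]=\tau_{\bar t}(p)\langle x_{w'},x_v\rangle .
\]
The case in which legs remain only in $x_v$ is symmetric.
\end{proof}

By (i) and (iii), the row of operators $\hat z_{\chi,w}$, over $O(R)$ values of $\chi$ and tamely many words, is an isometry up to a negligible error. So $H(\tau[e])$ has bounded norm when $\nm e_F=1$.

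\subsubsection*{Step 2: uniqueness among pure states}

Let $\beta_0>2$. The complexified derivative of $g\mapsto\A(gg^{\dg})$ is the map $J:\C^{d}\oplus\C^{d}\to\C^{S}$ with
\[
J(v,w)_p=g^{\dg}P_pv+g^{\top}P_p^{\top}w,\qquad J^{\dg}\lambda=\bigl(H(\lambda)g,\ H(\lambda)^{\top}\bar g\bigr).
\]
It annihilates the phase direction $\check g=(g,-\bar g)$. Define the isometry $\xi\varphi=m^{-1/2}\sum_p\mathbf e_p\otimes P_p\varphi$ from $\C^d$ to $\C^S\otimes\C^d$, and put
\[
\mathcal M(g)(x,\varphi)=\bigl((J\otimes I)x-\xi\varphi,\ (\check g^{\dg}\otimes I)x,\ g^{\dg}\varphi\bigr),\qquad x\in\C^{2d}\otimes\C^{d},\ \varphi\in\C^{d}.
\]
Let $\Lambda$ be the set of labels $a$ with $\max_\pm|\theta_{(a,\pm)}|>\delta$.

\begin{lemma}\label{lem:tan}
For the measurement set $S\setminus\Lambda$ we have $c\le\mathcal M^{\dg}\mathcal M\le C$ on Fock space. For $S$ itself we have $c\le J^{\dg}J+\check g\check g^{\dg}\le C$.
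\end{lemma}

\begin{proof}
Write $J=V+W^{\dg}$, where $V$ and $W$ are the creation parts of $J$ and $J^{\dg}$. Let $E$ be the row of the operators $\hat z_{\chi,\emptyset}$ with $\chi\in\Lambda\times\{\pm\}$. Put $\mathbf E=E\oplus E$ and $\Theta=\operatorname{diag}(\theta_\chi)$.

In $W^{\dg}W$ the contraction gives $2$, and the remaining kernels have norm $\nm\Omega/d$. In $V^{\dg}V$ the contraction gives $\beta$. The remaining kernel is $d^{-1}\sum_pP_p\otimes P_p$ in the diagonal blocks and $d^{-1}\sum_pP_p^{\top}\otimes P_p$ in the off-diagonal blocks, each times the swap. The swap acts on $\Phi_a$ by $\varsigma(a)$. Hence
\[
W^{\dg}W\approx2,\qquad V^{\dg}V\approx\beta(1+\mathbf E\Theta_1\mathbf E^{\dg}).
\]
Here $\Theta_1$ exchanges the coordinate $(a,+)$ of the first summand with the coordinate $(a,-)$ of the second, with factor $\varsigma(a)\theta_{(a,+)}$. It multiplies the other two coordinates by $\varsigma(a)\theta_{(a,-)}$. Its only eigenvalue below $-1+\gamma$ is a simple $-1$, which corresponds to $\check g$. The upper bounds follow.

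Now delete $\Lambda$ from $S$. This changes $\beta$ and the $\theta_\chi$ negligibly, so the formulas persist. It also gives $\mathbf E^{\dg}W\approx0$: the contractions $\Tr(P_aP_p)/d$ vanish, and the remaining kernels are $O(d^{-1/2})$.

We suppress $\otimes I$. By \eqref{eq:bell}, $V^{\dg}\xi\approx\sqrt\beta\,\Psi\Theta E^{\dg}$. Here the constant isometry $\Psi$ sends $(a,-)$ and $(a,+)$ to $\Phi_a$ in the first and second summand, respectively. The kernels of $W^{\dg}\Phi_a$ and $\mathbf E^{\dg}\Phi_a$ are $O(d^{-1/2})$, so $W^{\dg}\Psi\approx0$ and $\mathbf E^{\dg}\Psi\approx0$.

Let $(x,\varphi)$ be a unit vector, and put $\zeta=Vx-\xi\varphi$. These relations give $W^{\dg}V^{\dg}\zeta\approx\beta W^{\dg}x$ and $(VW)^{\dg}VW\approx2\beta$. Therefore
\[
\nm{Jx-\xi\varphi}\ge\nm\zeta-\nm{W^{\dg}x}\ge\bigl(1-\sqrt{2/\beta}\bigr)\nm\zeta-o(1).
\]
With $x'=x-\beta^{-1/2}\Psi\Theta E^{\dg}\varphi$, completing the square gives
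\[
\nm\zeta^{2}\approx\beta\langle x',(1+\mathbf E\Theta_1\mathbf E^{\dg})x'\rangle+\nm\varphi^{2}-\nm{\Theta E^{\dg}\varphi}^{2}.
\]
Add $\nm{\check g^{\dg}x}^{2}\approx\nm{\check g^{\dg}x'}^{2}$ and $\nm{g^{\dg}\varphi}^{2}\approx\nm{\hat z_{1,\emptyset}^{\dg}\varphi}^{2}$. By Definition~\ref{def:adm}(i), the sum is at least $c(\nm{x'}^{2}+\nm\varphi^{2})-o(1)$, which is bounded below. This proves the first lower bound. For the second, take $\varphi=0$ and restore the deleted rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The two-sided estimate follows from Lemmas~\ref{lem:tan} and~\ref{lem:transfer}. For uniqueness we may use $S\setminus\Lambda$. By the same lemmas the polynomial $\det\mathcal M^{\dg}\mathcal M$ is nonzero, so $\mathcal M(g)$ is injective for almost every $g$. For such $g$ the derivative of $\pi(g)=\A(gg^{\dg})$ has rank $2d-1$, the largest possible value.

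Suppose that the semialgebraic set of $g$ for which some $g'\notin\C g$ has $\pi(g')=\pi(g)$ has positive measure. Then on some open set $g'$ can be chosen as a $C^{1}$ function of $g$. Differentiate at a point where $\mathcal M(g)$ is injective. We get $\ran D\pi(g)\subseteq\ran D\pi(g')$, and equality follows from maximality of the rank.

The orthogonal complement of $\ran D\pi(g)$ consists of the real $\lambda$ with $H(\lambda)g=0$, and these span $\ker J^{\dg}$. Every such $H(\lambda)$ thus annihilates $g'$, and also the component $\varphi\neq0$ of $g'$ orthogonal to $g$. This says that $\xi\varphi\in\ran J\otimes\C^{d}$. Choosing a preimage $x$ orthogonal to $\check g\otimes\C^{d}$ gives $\mathcal M(g)(x,\varphi)=0$, a contradiction.

If $\beta_0<2$, then $m<2d-2$ for large $n$. The measurement map on pure states attains its maximal rank almost everywhere. There its fibres have positive dimension, by the constant rank theorem.
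\end{proof}

\subsubsection*{Step 3: mixed states with the same data}

\begin{lemma}\label{lem:mixed}
Let $\Delta$ be a fixed, finitely supported symmetric operator on $\Vc$, and put $\Delta(g)=\sum\Delta_{vw}x_vx_w^{\dg}$. Use Lemma~\ref{lem:tree}(iv) to write $\A(\Delta(g))\approx\sigma\tau[e]$ with $\nm e_F=1$ and $\sigma\ge0$. If $\limsup\sigma<2\Tr\Delta$, then with high probability there is $Z$ with $c/d\le Z\le C/d$, $\Tr Z=\Tr\Delta(g)$ and $\A(Z)=\A(\Delta(g))$.
\end{lemma}

\begin{proof}
Let $F(x)$ be a high even power of $x+2$, normalized to have mean $1$ under the semicircle law on $[-2,2]$. The mean $F_1$ of $xF(x)$ can be made so close to $2$ that $\Tr\Delta-\sigma/F_1\ge c$. With $H=H(\tau[e])$ put
\[
Z_0=d^{-1}\bigl[(\Tr\Delta-\sigma/F_1)I+(\sigma/F_1)F(H)\bigr].
\]
Since $\nm H\le C$ with high probability, $c/d\le Z_0\le C/d$.

Regard $I$ as a constant matrix function, and let $\Cr=\Cr[\tau[e]]$. The kernel of $\Cr^{i}I$ is a sum of networks. Contracting its row leg and some particle legs with an echo gives a tensor of tame Frobenius norm, by Lemma~\ref{lem:net}(i). Its normalized norm is thus $\mathrm{tame}/\sqrt d$. So the echo terms of $H$ act negligibly on $\Cr^{i}I$. As $\Cr^{\dg}I=0$ and $\Cr^{\dg}\Cr\approx1$, we obtain
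\[
F(H)\approx\sum_iF_i\,\Cr^{i}I=I+F_1H+\sum_{i\ge2}F_i\,\Cr^{i}I,
\]
where the $F_i$ are the coefficients of $F$ in the orthonormal polynomials of the semicircle law.

The kernel of $\Cr^{i}I$ is a finite combination of sums $\sum\tau_{t_1}(p_1)\otimes\dots\otimes\tau_{t_i}(p_i)\otimes P_{p_1}\cdots P_{p_i}$. By covariance the terms of such a sum are orthogonal. By \eqref{eq:flat} their squared norms are at most $\mathrm{tame}/d^{i}$. For $i\ge2$, the fraction of tuples with $p_1+\dots+p_i\in S\cup\{0\}$ is at most $(R+\delta(m+1))/m$, because $p_1+p_2$ has law $\rho_b/m$. These terms therefore contribute negligibly to the trace and the data.

Also $\Tr\Delta(g)\approx\Tr\Delta$, by Lemma~\ref{lem:tree}(i) and (iii). So the covariant polynomial $\lambda_p=\Tr P_p(\Delta(g)-Z_0)$, $p\in S\cup\{0\}$, is negligible in $L^{2}$. By Lemmas~\ref{lem:cov} and~\ref{lem:transfer}, $\nm{H(\lambda)}=o(1)$ with high probability. Take $Z=Z_0+H(\lambda)/d$.
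\end{proof}

Taking $\Delta=\psi\psi^{\dg}$ gives $\sigma=\sqrt\beta$. The state $Z/\nm g^2$ then proves Theorem~\ref{thm:main}(b).

Now fix $f\in(0,1)$. Put $r=(1-f)/2$ and $N_f=(1-f)\sqrt{1+f/2}$. For symmetric $e$ with $\nm e_F=1$ define
\[
\varphi_e=\sqrt{1-r^{2}}\,\sum_{i\ge0}r^{i}L_e^{i}\psi,\qquad \Delta_e=\psi\psi^{\dg}-f\varphi_e\varphi_e^{\dg}.
\]
Then $\nm{\varphi_e}=1$ and $\nm{\Delta_e}_F^{2}=(1-f)^{2}+2fr^{2}=N_f^{2}$. Since $\langle\varphi_e,\varphi_{e'}\rangle=(1-r^{2})/(1-r^{2}\Tr ee')$ and $r\le1/2$,
\[
\nm{\Delta_e-\Delta_{e'}}_F^{2}\le4f^{2}\bigl(1-\langle\varphi_e,\varphi_{e'}\rangle\bigr)\le\tfrac83f^{2}r^{2}\nm{e-e'}_F^{2}\le\tfrac23N_f^{2}\nm{e-e'}_F^{2}.
\]
So $e\mapsto\Delta_e/N_f$ is a contraction of the unit sphere and has a fixed point. For every $\varepsilon>0$ there is therefore a finitely supported unit $e$, independent of $n$, with
\begin{equation}\label{eq:fix}
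\nm{\Delta_e-N_fe}_F\le\varepsilon .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(c)]
Let $\beta_0<4+2f$. Let $\varphi$ be the series $\varphi_e$ cut after a term $i=\ell$ with $r^{\ell}\le\varepsilon$, and put $\Delta=\psi\psi^{\dg}-f\varphi\varphi^{\dg}$. In Lemma~\ref{lem:tree}(iv), the extra terms for $\varphi\varphi^{\dg}$ sum to $2(1-r^{2})\sum_{i<\ell}r^{2i+1}\tau[e]=(2r+O(\varepsilon))\tau[e]$. With \eqref{eq:fix},
\[
\sigma=|\sqrt\beta N_f-2fr|+O(\varepsilon)=(1-f)\bigl|\sqrt{\beta(1+f/2)}-f\bigr|+O(\varepsilon).
\]
Here $\sqrt{\beta_0(1+f/2)}<2+f$ and $\Tr\Delta=1-f+O(\varepsilon)$. So Lemma~\ref{lem:mixed} applies for small $\varepsilon$. The state $(f\,x[\varphi]x[\varphi]^{\dg}+Z)/\nm g^{2}$ lies in $\mathcal F(u_\star)$. By concavity its entropy is at least $(1-f-O(\varepsilon))n$ with high probability. Let $\varepsilon\to0$, and then let $f$ decrease to $\max\{0,(\beta_0-4)/2\}$. For $\beta_0\ge6$ there is nothing to prove.
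\end{proof}

\subsubsection*{Step 4: the matching entropy bound}

Let $\nm e_F=1$. Let $\Vc_0$ be the span of the words of length at most $\ell=O(1)$ over a tame alphabet of trees. Assume that the alphabet contains every $t$ with $e_t\ne0$, and that the operator $e$ is supported on $\Vc_0$. Let $L$ be the compression of $L_e$ to $\Vc_0$, and put
\[
h_\pm=\pm\bigl(L+L^{\dg}+\sqrt\beta\,e\bigr)+1-L^{\dg}L .
\]
Let $G(g)$ be the matrix whose columns are the $z_{\chi,w}$, where $|\theta_\chi|>1/n$ and $w$ is a word of $\Vc_0$. It has tamely many columns.

\begin{lemma}[Spectral bound]\label{lem:spec}
On Fock space, $G^{\dg}G\approx1$ and
\[
H(\tau[e])\le2(1-GG^{\dg})+G\Bigl(\bigoplus_\chi\bigl(|\theta_\chi|\,h_{\operatorname{sgn}\theta_\chi}+1-\theta_\chi^{2}\bigr)\Bigr)G^{\dg}+o(1).
\]
If $h_\pm\le\kappa$ with $\kappa\ge2$, the block $\chi$ is at most $\kappa-(1-|\theta_\chi|)(\kappa-2)$.
\end{lemma}

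\begin{proof}
The row of all echoes in Lemma~\ref{lem:tree}(ii) is almost an isometry. So those with $|\theta_\chi|\le1/n$ contribute $O(1/n)$, and
\[
H(\tau[e])=\Cr+\Cr^{\dg}+G\bigl(\textstyle\bigoplus_\chi\theta_\chi\sqrt\beta\,e\bigr)G^{\dg}+o(1).
\]
By Lemma~\ref{lem:tree}(iii), $\Cr^{\dg}\hat z_{\chi,tw}\approx\theta_\chi e_t\hat z_{\chi,w}$ and $\Cr^{\dg}\hat z_{\chi,\emptyset}\approx0$. That is, $G^{\dg}\Cr\approx\mathbf LG^{\dg}$ with $\mathbf L=\bigoplus\theta_\chi L$.

Put $\Pi=1-GG^{\dg}$ and $U=\Pi\Cr$. Then $\Cr\approx G\mathbf LG^{\dg}+U$ and $U^{\dg}U\approx1-G\mathbf L^{\dg}\mathbf LG^{\dg}$. From $(\Pi-U)^{\dg}(\Pi-U)\ge0$ we get, up to negligible errors,
\[
U+U^{\dg}\le\Pi+U^{\dg}U\approx2\Pi+G(1-\mathbf L^{\dg}\mathbf L)G^{\dg}.
\]
Now use $1-\theta^{2}L^{\dg}L\le1-\theta^{2}+|\theta|(1-L^{\dg}L)$. The last claim follows from the identity $|\theta|\kappa+1-\theta^{2}=\kappa-(1-|\theta|)(\kappa-1-|\theta|)$.
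\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(c)]
Let $\beta_0=4+2f$ with $0<f<1$. Then $\sqrt{\beta_0}/N_f=1/r$. Take $e$ from \eqref{eq:fix}, and take $\Vc_0$ finite with $r^{\ell}\le\varepsilon$. With $\varphi$ as in Step~3 and $n$ large,
\[
h_\pm=2-(1\mp L)^{\dg}(1\mp L)\pm r^{-1}\psi\psi^{\dg}\mp fr^{-1}\varphi\varphi^{\dg}+O(\varepsilon).
\]
Omit the term in $\varphi\varphi^{\dg}$ for a moment. Since $(L_e+L_e^{\dg}+r^{-1}\psi\psi^{\dg})\varphi_e=(r+r^{-1})\varphi_e$, the rest has $\varphi$ as an eigenvector up to $O(\varepsilon)$, with eigenvalue $\pm(r+r^{-1})$. With the lower sign, the rest is at most $2$. With the upper sign, it has at most one eigenvalue above $2$, and $r+r^{-1}\ge5/2$. In both cases it is at most $2+O(\varepsilon)$ on $\varphi^{\perp}$. The omitted term moves the eigenvalue of $\varphi$ to $\pm(2+r)$. Hence $h_\pm\le2+r+O(\varepsilon)$.

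Put $H=H(\tau[e])$, and let $Q$ be the projector onto $\ran G(g)$. Use Lemma~\ref{lem:spec}, and apply Lemma~\ref{lem:transfer} to $H-rGG^{\dg}$ and to $G^{\dg}G$. With high probability,
\[
H\le2+rQ+O(\varepsilon).
\]
On the other hand, Lemma~\ref{lem:tree} gives, with high probability,
\[
u_\star^{\dg}Hu_\star=\sqrt\beta\,e_{\emptyset\emptyset}+o(1)=\frac{1-f(1-r^{2})}r+O(\varepsilon)=2+fr+O(\varepsilon).
\]
Every $M\in\mathcal F(u_\star)$ has $\Tr HM=u_\star^{\dg}Hu_\star$, and so $\Tr QM\ge f-O(\varepsilon)$. Pinching by $Q$ does not decrease entropy. The entropy of $M$ is therefore at most
\[
1+\log_2\operatorname{rank}Q+(1-\Tr QM)n\le(1-f+O(\varepsilon))n .
\]
Let $\varepsilon\to0$.

For $\beta_0\le4$ the bound is trivial. For $\beta_0\ge6$ and any $f\in(0,1)$, pass to a random subset of $S$ of size $\lfloor(4+2f)d\rfloor$. By Hoeffding's inequality all $\theta_\chi$ change by $O(\sqrt{n/d})$, and the $\rho_b$ grow by at most a constant factor. So some such subset is admissible. Removing observables can only increase $\Ent$. Let $f\to1$.
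\end{proof}

\subsubsection*{Step 5: an exact certificate}

Let $\beta_0>6$ and $\Gamma=J^{\dg}J+\check g\check g^{\dg}$. This operator preserves the real subspace $\{(v,\bar v)\}$, which we identify with $\C^{d}$. By Lemmas~\ref{lem:tan} and~\ref{lem:transfer}, there are constants $\eta>0$ and $\varrho_0<1$ such that $\nm{I-\eta\Gamma}$ has $L^{q}$ norm at most $\varrho_0$ for $q\le n^{O(1)}$. The same norms of $\nm J$ and $\nm g$ are bounded. Fix $\varrho\in(\varrho_0,1)$. Put $v_0=g$ and
\begin{equation}\label{eq:iter}
\mu_j=\A(v_jg^{\dg}+gv_j^{\dg}),\qquad
v_{j+1}=(I-\eta\Gamma)v_j=v_j-\eta H(\mu_j)g-2\mathrm i\eta\,g\operatorname{Im}(g^{\dg}v_j).
\end{equation}
By induction $g^{\dg}v_j$ is real. So with high probability the series $\lambda_\star=\eta\sum_j\mu_j$ converges, has bounded norm, and satisfies $H(\lambda_\star)g=g$ exactly.

\begin{lemma}[Tail of the series]\label{lem:tail}
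For $j\le n^{2}$ we have $\E\nm{H(\mu_j)}\le\exp(C\log^{4}n)\,\varrho^{j}$.
\end{lemma}

\begin{proof}
Write $\nm\cdot_{(q)}$ for the Schatten norm normalized by the dimension; all dimensions below are comparable to $d$. We use two standard facts. Pisier's inequality \cite{pisier} states that $\E\nm{Y-\E Y}^{q}\le(\pi/2)^{q}\,\E\nm{DY(g)g'}^{q}$ for a polynomial $Y$, any norm, and an independent copy $g'$ of $g$. The noncommutative Khintchine inequality \cite{lp} states that for a centred Gaussian matrix $X$ and $q\ge2$,
\[
(\E\nm X_{(q)}^{q})^{1/q}\le C\sqrt q\,\bigl(\nm{\E X^{\dg}X}_{(q/2)}+\nm{\E XX^{\dg}}_{(q/2)}\bigr)^{1/2}.
\]

Consider the maps
\[
\mathcal N(\Sigma)=\frac1m\sum_pP_p\Sigma P_p,\qquad
\mathcal T(\Sigma)=\frac1m\sum_{p,p'}\Sigma_{pp'}P_{p'}P_p,\qquad
\mathcal T^{*}(\Sigma)=\Bigl(\tfrac1d\Tr P_pP_{p'}\Sigma\Bigr)_{p,p'} .
\]
They are positive and unital, and they preserve normalized traces. So they are contractions for $q=1$ and $q=\infty$. Interpolation also gives $\nm{\sum c_bP_b}_{(q)}\le\nm c_{q/(q-1)}$ for $q\ge2$. The map $\mathcal N$ multiplies Pauli coefficients by $\theta_{(b,+)}$. By Cauchy--Schwarz, the Pauli coefficients of $\mathcal T(\Sigma)$ are $\sqrt{\rho_b}\,c_b$ with $\nm c_2\le\nm\Sigma_{(2)}$. By Definition~\ref{def:adm}(ii) and H\"older's inequality, both maps have norm at most $n^{C}$ from exponent $2$ to exponent $2s/(s-1)$. Interpolate with the two endpoints, and use duality for $\mathcal T^{*}$. For every $x\in(0,1)$, all three maps then have norm at most $n^{C}$ from exponent $1/x$ to exponent $1/x^{-}$, where
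\[
x^{-}=x-c\min(x,1-x)/s .
\]

Let $F(v)$ be the matrix with rows $v^{\dg}P_p$. Put $[Y]_x=(\E\nm Y_{(2/x)}^{2/x})^{x/2}$ and
\[
K_x=\max_{j\le n^{2}}\varrho^{-j}\bigl([H(\mu_j)]_x+[F(v_j)]_x\bigr).
\]
At $x=1-1/n$ the Schatten norms are comparable to $\nm{\mu_j}$ and $\nm{v_j}$. Hence $K_{1-1/n}\le C$.

Differentiating \eqref{eq:iter} gives $Dv_{j+1}=(I-\eta\Gamma)Dv_j+Y_j$, where
\[
\nm{Y_j}_{(q)}\le C\bigl(\nm{H(\mu_j)}_{(q)}+\nm J\,\nm{F(v_j)}_{(q)}+\nm g\,\nm{v_j}\bigr).
\]
Also $\nm{D\mu_j}_{(q)}\le C(\nm J\,\nm{Dv_j}_{(q)}+\nm{F(v_j)}_{(q)})$. Let $1/n\le x\le1-1/n$ and $x_1=x+n^{-3}$. Solve the recursion and apply H\"older's inequality, which needs only moments of polynomial order. This gives
\[
[Dv_j]_{x_1}+[D\mu_j]_{x_1}\le C\varrho^{j}(1+K_x).
\]

The matrices $H(\mu_j)$ and $F(v_j)$ are centred, by covariance and by oddness respectively. Given $g$, let $\Sigma/d$ be the covariance of $D\mu_j\,g'$. Then $H(D\mu_j\,g')$ has variance $\beta\mathcal T(\Sigma)$. If instead $\Sigma/d$ is the covariance of $Dv_j\,g'$, the two variances of $F(Dv_j\,g')$ are $\beta\mathcal N(\Sigma)$ and $\mathcal T^{*}(\Sigma)$. The two standard inequalities now yield
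\[
K_{x_1^{-}}\le n^{C}(1+K_x).
\]
Starting from $x=1-1/n$, we reach $x\le1/n$ in $O(s\log n)$ steps. There the Schatten norm is comparable to the operator norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $j_0=\lceil\log^{5}n\rceil$ and $\lambda=\eta\sum_{j<j_0}\mu_j$. With high probability $\nm{H(\lambda_\star)-H(\lambda)}=o(1)$. This follows from Lemma~\ref{lem:tail} for $j\le n^{2}$, and from $\nm{H(\mu_j)}\le\sqrt m\nm{\mu_j}\le C\sqrt m\,\varrho^{j}$ for larger $j$.

Put $\varphi_0=\psi/2$, $\Delta_i=\varphi_i\psi^{\dg}+\psi\varphi_i^{\dg}$, $\varphi_{i+1}=L_{\Delta_i}\psi$ and $\Delta_{-1}=0$. The operator $\Delta_i$ involves $2^{i}$ trees with $2i+2$ legs each. By Lemma~\ref{lem:tree},
\[
\A\bigl(x[\varphi_i]g^{\dg}+g\,x[\varphi_i]^{\dg}\bigr)\approx\tau[\sqrt\beta\Delta_i+2\Delta_{i-1}],\qquad
H(\tau[\Delta_i])g\approx x[\varphi_{i+1}+\sqrt\beta\Delta_i\psi],
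\]
and $\Delta_i\psi$ is a multiple of $\varphi_i$. Induction in \eqref{eq:iter} gives $\lambda\approx\tau[\Delta]$, where $\Delta$ is a tame combination of the $\Delta_i$ with $i<j_0$. By Lemma~\ref{lem:cov}, $H(\lambda)\approx H(\tau[\Delta])$.

Since $H(\lambda)g=g-v_{j_0}$, we have $L_\Delta\psi+\sqrt\beta\Delta\psi=\psi+o(1)$. The compression of $\Delta$ to $\psi^{\perp}$ vanishes. So, in Frobenius norm,
\[
\sqrt\beta\,\Delta=\psi\psi^{\dg}-L_\Delta\psi\psi^{\dg}-\psi\psi^{\dg}L_\Delta^{\dg}+o(1).
\]
For $\sigma=\nm\Delta_F$ this gives $\sqrt\beta\,\sigma=\sqrt{1+2\sigma^{2}}+o(1)$. Hence $1/\sigma\to\kappa:=\sqrt{\beta_0-2}>2$.

Apply Lemma~\ref{lem:spec} with $e=\Delta/\sigma$ and $\ell=1$. The last display gives $h_\pm=\pm\kappa\psi\psi^{\dg}+(1-\psi\psi^{\dg})+o(1)$. With $c_0=\gamma(\kappa-2)>0$ we obtain
\[
\sigma^{-1}H(\lambda)-c_0\,gg^{\dg}\le\kappa-c_0+o(1).
\]
By Lemma~\ref{lem:transfer} this holds with high probability, and then also with $\lambda_\star$ in place of $\lambda$. Thus $\sigma^{-1}H(\lambda_\star)$ has the exact eigenvector $g$ with eigenvalue $\kappa+o(1)$, and is at most $\kappa-c_0+o(1)$ on $g^{\perp}$. Finally, every state $M$ satisfies
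\[
c(1-u_\star^{\dg}Mu_\star)\le\Tr H(\lambda_\star)(u_\star u_\star^{\dg}-M)\le\nm{\lambda_\star}\,\nm{y-\A(M)}.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:marg}}

If $\beta$ stays in a compact subset of $(0,\infty)$, then $k=\alpha_\star n+O(\log n)$, and Lemma~\ref{lem:ball} applies. In that range Stirling's formula gives
\begin{equation}\label{eq:stirling}
\beta=(c+o(1))\,n^{-1/2}B^{\,k-\alpha_\star n}.
\end{equation}
For the first claim, pass to a subsequence on which $\beta$ converges in $[0,\infty]$, and use Theorem~\ref{thm:main}(c). If the limit is $0$ or $\infty$, compare with the weight $k_3(n)-1$ or $k_7(n)$, using monotonicity in $k$.

The number $\alpha_\star$ is irrational. Indeed, $\alpha_\star=i/j$ in lowest terms would give $j^{j}3^{i}=2^{j}i^{i}(j-i)^{j-i}$, which forces $j\le2$. Hence $\alpha_\star n+\frac12\log_Bn$ is equidistributed modulo $1$, because its consecutive differences converge to an irrational number.

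By \eqref{eq:stirling}, the $n$ for which some weight has $\beta$ within $\varepsilon$ of $2$ or $6$ have upper density $O(\varepsilon)$. For all other large $n$, Theorem~\ref{thm:main} and monotonicity identify the two smallest weights as $k_2(n)$ and $k_6(n)$. Let $\varepsilon\to0$. Finally, $k_2(n)<k_6(n)$ exactly when some weight has $2<\beta\le6$. By \eqref{eq:stirling} this happens with density $\log_B3$. \qed

\end{document}
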